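\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}

\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GEP}{\mathrm{GEP}}

\begin{document}

\title{A Threshold-Free Proof of the Generalized Error Performance Bound for Distributed Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This paper gives a short proof of Luo's bound on the generalized error performance of a distributed communication system. Each transmitter picks one of finitely many i.i.d.\ random codes without announcing its choice, the channel is discrete and memoryless, and the receiver either decodes or reports a collision. Error probabilities are averaged over the random codebooks. Earlier proofs design a family of likelihood thresholds and then bound false rejection and false acceptance separately. We let the receiver find the most likely candidate and output it if doing so has a smaller posterior loss than reporting a collision. The two types of error then merge into one minimum, which is bounded by the geometric mean of two elementary estimates. The proof holds for every codeword length, with or without an operation margin. It gives Luo's exponents with smaller coefficients, and it removes a factor of two from the later bound of Tang, Heydaryan and Luo.
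\end{abstract}

\section{Introduction}
In classical channel coding, the receiver knows which codes are in use, and an achievability proof can leave the decoder almost undesigned. The receiver selects the most likely codeword, and Gallager's argument \cite{Gallager65} bounds the error probability in a few lines. For a multiple access channel, the same argument is applied once for each subset of users that may be decoded incorrectly \cite{Gallager85}.

In distributed communication, every transmitter chooses its code privately. Some combinations of choices can be decoded and others cannot, so the receiver must also decide whether to give up and report a collision. It can now err in two further ways, by rejecting a transmission it was meant to decode or by accepting one it was meant to reject. Most of the work in the existing proofs goes into balancing these two events.

The model was introduced by Luo and Ephremides \cite{LuoEph12}. Wang and Luo derived error bounds for a finite codeword length \cite{Wang12} and for compound channels \cite{Wang11}, and Farkas and K\'oi improved the exponents for two senders using constant composition codes \cite{Farkas}. Luo \cite{Luo} defined a weighted sum of error probabilities, called the generalized error performance, and bounded it for an arbitrary finite number of users. This is the main result of that paper, stated as \cite[Theorem 3]{Luo} and extended in \cite[Theorem 7]{Luo} to allow an operation margin. Its proof introduces typicality threshold functions, bounds three kinds of error events, solves an equation for the thresholds, and ends with a nonlinear change of parameters. The closest later work is that of Tang, Heydaryan and Luo \cite[Theorem 4]{Tang18}. They organize the decoder more simply, with one threshold function for each user subset and each pair of code index vectors, and they replace a worst-case term in the bound by twice a sum. Mirhosseini and Luo \cite{Mir25} recently gave bounds of a different form for synchronous and asynchronous two-user systems. Their decoder also uses thresholds, and the factor of two remains.

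This paper proves the bound of \cite{Luo} without thresholds. The argument has three parts. First, the receiver finds the most likely candidate and compares the posterior losses of its two options, which are to output the candidate or to report a collision. Apart from ordinary decoding errors, it pays the smaller of two sums of likelihoods. Second, subadditivity of the minimum splits this loss into one term for each user subset and each pair of code index vectors. Third, each term is bounded in two elementary ways, and the geometric mean of the two bounds gives exactly the collision exponent of \cite{Luo}. Ordinary decoding errors are handled by Gallager's argument, as in the earlier proofs. No coding theorem is used as a black box.

\section{Problem Formulation}
\label{SectionII}
We use the model of \cite{Luo}. There are $K+M$ users and a memoryless channel $P_{Y|\bX}$ with finite input and output alphabets. User $k$ has a finite set $\mathcal{G}_k$ of codes. Code $g_k\in\mathcal{G}_k$ has a rate $r_k(g_k)\ge 0$, an input distribution $P_{X|g_k}$, and $\lfloor e^{Nr_k(g_k)}\rfloor$ codewords of length $N$. The symbols of these codewords are drawn from $P_{X|g_k}$, independently across positions, messages, codes and users. Each user picks a code $g_k$ and a message $w_k$ and sends the corresponding codeword. The receiver knows the codebooks of the regular users $1,\dots,K$, but only the input distributions of the remaining, interfering, users. It knows neither the code index vector $\bg$ nor the message vector $\bw$. As in \cite{Luo}, all probabilities include the randomness of the codebooks.

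For a user subset $\cS$, let $\bg_{\cS}$, $\bw_{\cS}$ and $\bX_{\cS}$ be the corresponding subvectors, let $\bar{\cS}$ be the complement of $\cS$, and put
\[
r_{\cS}(\bg)=\sum_{k\in\cS}r_k(g_k),\qquad
n_{\cS}(\bg)=\prod_{k\in\cS}\lfloor e^{Nr_k(g_k)}\rfloor,\qquad
P_{\bg}(\bX_{\cS})=\prod_{k\in\cS}P_{X|g_k}(X_k).
\]

Fix a nonempty set $\cD\subseteq\{1,\dots,K\}$ of users to be decoded. Averaging over the codebooks of the other users leaves the memoryless channel
\begin{equation}\label{Channel}
P(Y|\bX_{\cD},\bg_{\bar{\cD}})=\sum_{\bX_{\bar{\cD}}}P_{\bg}(\bX_{\bar{\cD}})P_{Y|\bX}(Y|\bX).
\end{equation}
Fix also two disjoint sets of code index vectors, the operation region $\cR_{\cD}$ and the operation margin $\hR_{\cD}$. A $(\cD,\cR_{\cD})$-decoder either outputs an estimate of $(\bw_{\cD},\bg_{\cD})$ or reports a collision. The acceptable decisions are
\begin{itemize}
\item the correct estimate, if $\bg\in\cR_{\cD}$;
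\item the correct estimate or a collision report, if $\bg\in\hR_{\cD}$;
\item a collision report, if $\bg\notin\cR_{\cD}\cup\hR_{\cD}$.
\end{itemize}
Any other decision is an error. The setting of \cite[Theorem 3]{Luo} is the special case in which $\hR_{\cD}$ is the complement of $\cR_{\cD}$.

Let $P_{e\cD}(\bg)$ be the maximum over $\bw$ of the error probability given $(\bw,\bg)$. For a function $\alpha(\bg)\in[0,\infty]$ that is not identically infinite, the generalized error performance is
\begin{equation}\label{GEP}
\GEP_{\cD}(\alpha)=\frac1Z\sum_{\bg}e^{-N\alpha(\bg)}P_{e\cD}(\bg),\qquad Z=\sum_{\bg}e^{-N\alpha(\bg)}.
\end{equation}

\section{Channel Coding Theorems}
\label{SectionIII}
For $\cS\subseteq\cD$ and $t\ge0$, with $0^0=1$, define
\begin{equation}\label{Moment}
F_t(\bg|\bX_{\cS},Y)=\sum_{\bX_{\cD\setminus\cS}}P_{\bg}(\bX_{\cD\setminus\cS})\left[P(Y|\bX_{\cD},\bg_{\bar{\cD}})e^{-\alpha(\bg)}\right]^t .
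\end{equation}
We omit the arguments $\bX_{\cS},Y$ below. For $\bg'_{\cS}=\bg_{\cS}$, the two exponents of \cite{Luo} are
\begin{align}
E_{m\cD}(\cS,\bg,\bg')&=\sup_{0<\rho\le1,\;0<s\le1}\Bigl\{-\rho\, r_{\cD\setminus\cS}(\bg')-\log\sum_{Y,\bX_{\cS}}P_{\bg}(\bX_{\cS})\,F_{1-s}(\bg)\,F_{s/\rho}(\bg')^{\rho}\Bigr\},\label{Em}\\
E_{i\cD}(\cS,\bg,\bg')&=\sup_{\rho,s>0,\;\rho+s\le1}\Bigl\{-\rho\, r_{\cD\setminus\cS}(\bg)-\log\sum_{Y,\bX_{\cS}}P_{\bg}(\bX_{\cS})\,F_{s/(s+\rho)}(\bg)^{s+\rho}\,F_1(\bg')^{1-s}\Bigr\}.\label{Ei}
\end{align}
Consider the triples $(\cS,\bg,\bg')$ with $\cS\subseteq\cD$, $\bg\in\cR_{\cD}$ and $\bg'_{\cS}=\bg_{\cS}$. Among these,
\begin{itemize}
\item $\cT_m$ is the set of triples with $\bg'\in\cR_{\cD}$ and $\cS\ne\cD$;
\item $\cT_i$ is the set of triples with $\bg'\notin\cR_{\cD}$, excluding those that have both $\cS=\cD$ and $\bg'\in\hR_{\cD}$.
\end{itemize}

\begin{theorem}\label{Theorem1}
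In the system of Section \ref{SectionII}, for every codeword length $N$ and every choice of $\cD$, $\cR_{\cD}$, $\hR_{\cD}$ and $\alpha$, there is a deterministic $(\cD,\cR_{\cD})$-decoder with
\begin{equation}\label{MainBound}
\GEP_{\cD}(\alpha)\le\frac1Z\Biggl[\sum_{(\cS,\bg,\bg')\in\cT_m}e^{-NE_{m\cD}(\cS,\bg,\bg')}+\sum_{(\cS,\bg,\bg')\in\cT_i}e^{-NE_{i\cD}(\cS,\bg,\bg')}\Biggr].
\end{equation}
\end{theorem}

The Appendix contains the proof.

The bound of \cite[Theorem 4]{Tang18} is (\ref{MainBound}) with the second sum doubled.\footnote{In \cite{Tang18} the weights are normalized so that $Z=1$, and the range of $s$ includes its end points. The objective at an end point is at most its limit from the interior, so the suprema are the same.} To recover the form given in \cite{Luo}, let $\cS$ now range over all subsets of $\{1,\dots,K+M\}$. For a set $\mathcal{A}$ of code index vectors, put $\mathcal{B}=\{\bg'\notin\mathcal{A}:\bg'_{\cS}=\bg_{\cS}\}$ and
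\[
\Phi(\cS,\bg,\mathcal{A})=(1+|\mathcal{B}|)\max_{\bg'\in\mathcal{B}}e^{-NE_{i\cD}(\cS\cap\cD,\bg,\bg')},
\]
where an empty maximum is zero.

\begin{theorem}[{\cite[Theorems 3 and 7]{Luo}}]\label{Theorem2}
Under the assumptions of Theorem \ref{Theorem1}, there is a $(\cD,\cR_{\cD})$-decoder with
\begin{align}
\GEP_{\cD}(\alpha)\le{}&\frac1Z\sum_{\bg\in\cR_{\cD}}\;\sum_{\cS:\,\cD\setminus\cS\ne\emptyset}\Biggl[\sum_{\bg'\in\cR_{\cD},\;\bg'_{\cS}=\bg_{\cS}}e^{-NE_{m\cD}(\cS\cap\cD,\bg,\bg')}+\Phi(\cS,\bg,\cR_{\cD})\Biggr]\nonumber\\
&+\frac1Z\sum_{\bg\in\cR_{\cD}}\;\sum_{\cS:\,\cD\setminus\cS=\emptyset}\Phi(\cS,\bg,\cR_{\cD}\cup\hR_{\cD}).\label{LuoBound}
\end{align}
If $\hR_{\cD}$ is the complement of $\cR_{\cD}$, the second line is zero and (\ref{LuoBound}) is the bound of \cite[Theorem 3]{Luo}.
\end{theorem}

Theorem \ref{Theorem2} follows from Theorem \ref{Theorem1}. A sum over $\mathcal{B}$ is at most $|\mathcal{B}|$ times its largest term, so the terms of (\ref{LuoBound}) with $\cS\subseteq\cD$ already dominate (\ref{MainBound}). The other terms are nonnegative.

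Finally, consider a receiver that wants only $(w_1,g_1)$, with operation region $\cR$ and margin $\hR$. Define its errors and its performance $\GEP(\alpha)$ as in Section \ref{SectionII}, with $(w_1,g_1)$ in place of $(\bw_{\cD},\bg_{\cD})$.

\begin{theorem}[{\cite[Theorems 4 and 8]{Luo}}]\label{Theorem3}
In the system of Section \ref{SectionII}, let $\sigma$ range over the partitions of $\cR$ into possibly empty sets $\cR_{\cD}$, indexed by the sets $\cD\subseteq\{1,\dots,K\}$ that contain $1$. Put $\hR_{\cD}=(\cR\cup\hR)\setminus\cR_{\cD}$. There is a receiver with
\[
\GEP(\alpha)\le\min_{\sigma}\sum_{\cD}\GEP_{\cD}(\alpha),
\]
where each $\GEP_{\cD}(\alpha)$ satisfies (\ref{MainBound}) and (\ref{LuoBound}).
\end{theorem}

The reduction to Theorem \ref{Theorem1} is the one in \cite{Luo}. Run all the decoders of the best partition. If some of them output estimates and these agree on user $1$, output the common value. Otherwise report a collision. Suppose that no decoder errs. Then every estimate produced is correct, at least one is produced if $\bg\in\cR$, and none is produced if $\bg\notin\cR\cup\hR$. So the receiver does not err, and the union bound gives the theorem.

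\section{Further Discussions}
\label{SectionIV}
The proof in \cite[Appendix A]{Luo} has four steps. The first is Gallager's argument, which we keep as inequality (\ref{UBound}). The other three bound false rejection, bound false acceptance, and construct the thresholds. They are replaced here by the splitting (\ref{Split}) and the two estimates (\ref{First}) and (\ref{Second}). The parameters $\rho$ and $s$ of (\ref{Ei}) enter only through a geometric mean, so no change of variables is needed and the decoder does not depend on them. In \cite{Luo}, the threshold is tuned to a worst-case code index vector that is itself defined through the threshold. No such choice arises here. In \cite{Tang18}, false rejection and false acceptance are separate terms of a union bound. Here they are the two branches of one minimum, which is why the coefficient in (\ref{MainBound}) is one.

The individual tools are known. Rejecting on the basis of posterior loss is the principle behind Chow's rule \cite{Chow70} and Forney's erasure decoder \cite{Forney68}. Optimal rules for joint detection and decoding with a single transmitter were analyzed by Merhav \cite{Merhav13} and by Weinberger and Merhav \cite{Weinberger15}, the latter also with bounds in the style of Gallager and Forney. Likelihoods weighted by both the prior and the code size are used in \cite{Mir25}. Estimate (\ref{Second}) is a Chernoff-type form of the dependence testing bound of Polyanskiy, Poor and Verd\'u \cite{Polyanskiy10}. Cheng \cite{Cheng22} shortened achievability proofs for quantum channels by bounding the error with a minimum and using its concavity. Our contribution is the observation that the posterior loss, split as in (\ref{Split}), yields the exponent (\ref{Ei}) directly.

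The improvement over \cite{Luo} and \cite{Tang18} is in the coefficients only, since the exponents are the same. The simpler analysis also has a computational price. Our decoder evaluates the likelihoods of codewords whose code index vectors lie outside the operation region, whereas a threshold decoder searches only inside it.

\section{Conclusion}
We proved the generalized error performance bound for distributed communication with i.i.d.\ random codes over a discrete memoryless channel, with or without an operation margin, using a decoder that has no thresholds to design. Once the receiver compares the posterior losses of decoding and of reporting a collision, the bound follows from the union bound, the inequalities of Markov and Jensen, and $\min\{a,b\}\le a^{t}b^{1-t}$ for $0\le t\le1$.

\appendix[Proof of Theorem \ref{Theorem1}]
\begin{IEEEproof}
A \emph{hypothesis} is a pair $h=(\bw_{\cD},\bg)$, and its \emph{label} is $(\bw_{\cD},\bg_{\cD})$. Let $\cH_{\bg}$ be the set of the $n_{\cD}(\bg)$ hypotheses with code index vector $\bg$. Call these hypotheses \emph{inner} if $\bg\in\cR_{\cD}$ and \emph{outer} otherwise. Let $\bx_{h,j}$ be the $j$th input symbols of the users in $\cD$ under $h$. Given the channel output $\by$, put
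\[
L_h=e^{-N\alpha(\bg)}\prod_{j=1}^NP(y_j|\bx_{h,j},\bg_{\bar{\cD}}),\qquad p_h=\frac{L_h}{n_{\cD}(\bg)}.
\]

Call an inner hypothesis $h$ a \emph{leader} if $L_h>L_{h'}$ for every inner $h'$ with a different label. All leaders have the same label $d$, so each $\cH_{\bg}$ contains at most one of them. Let $A$ be the sum of $p_h$ over the leaders. Let $Q$ be the sum of $p_{h'}$ over the outer hypotheses $h'$ under which the output $d$ would be an error. If there is no leader, put $A=Q=0$. \emph{The decoder outputs $d$ if $A>Q$, and reports a collision otherwise.}

\medskip
\noindent{\bf Step I:} Splitting the error

The decoder uses only the codebooks of the users in $\cD$, so it sees the channel (\ref{Channel}). Renumbering the messages of a code preserves the law of the codebooks and commutes with the decoding rule. Hence the error probability given $(\bw,\bg)$ does not depend on $\bw$, and the maximum over messages equals the average. Therefore
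\begin{equation}\label{Risk}
Z\cdot\GEP_{\cD}(\alpha)=\sum_{\by}\E[\ell],
\end{equation}
where $\ell$ is the sum of $p_h$ over the hypotheses under which the decision at $\by$ is an error. Here and below, $\by$ is a fixed sequence and $\E$ is over the codebooks only.

Apart from inner hypotheses that are not leaders, an output contributes $Q$ to $\ell$ and a collision report contributes $A$. The decoder takes the smaller, so
\begin{equation}\label{Loss}
\ell\le\sum_{h\text{ inner, not a leader}}p_h+\min\{A,Q\}.
\end{equation}

For a triple $\tau=(\cS,\bg,\bg')$, the \emph{$\tau$-rivals} of $h\in\cH_{\bg}$ are the hypotheses $h'\in\cH_{\bg'}$ for which $\{k\in\cD:(w'_k,g'_k)=(w_k,g_k)\}$ is exactly $\cS$. Let $V_{h,\tau}$ be the sum of $p_{h'}$ over these rivals, and define
\[
U_\tau=\sum_{h\in\cH_{\bg}}p_h\,\mathbf{1}\{L_{h'}\ge L_h\text{ for some $\tau$-rival $h'$ of $h$}\},\qquad
J_\tau=\max_{h\in\cH_{\bg}}\min\{p_h,V_{h,\tau}\}.
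\]
An inner hypothesis that is not a leader is matched or beaten by a $\tau$-rival for some $\tau\in\cT_m$. So the sum in (\ref{Loss}) is at most $\sum_{\tau\in\cT_m}U_\tau$.

If $h\in\cH_{\bg}$ is a leader, then the definition of an error gives $Q=\sum_\tau V_{h,\tau}$, summed over the triples in $\cT_i$ with second entry $\bg$. The minimum of two nonnegative numbers is subadditive in each argument, and each $\cH_{\bg}$ contains at most one leader. Hence
\begin{equation}\label{Split}
\min\{A,Q\}\le\sum_{h\text{ a leader}}\;\sum_{\tau}\min\{p_h,V_{h,\tau}\}\le\sum_{\tau\in\cT_i}J_\tau .
\end{equation}
It remains to bound $\sum_{\by}\E[U_\tau]$ and $\sum_{\by}\E[J_\tau]$.

\medskip
\noindent{\bf Step II:} Bounding one triple

Fix $\by$ and $\tau=(\cS,\bg,\bg')$. Group $\cH_{\bg}$ and $\cH_{\bg'}$ into $n_{\cS}(\bg)=n_{\cS}(\bg')$ blocks according to $\bw_{\cS}$. Their blocks have sizes $n=n_{\cD\setminus\cS}(\bg)$ and $n'=n_{\cD\setminus\cS}(\bg')$, respectively. For one value of $\bw_{\cS}$, with $h$ ranging over that block of $\cH_{\bg}$, put
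\[
U=\frac1n\sum_hL_h\,\mathbf{1}\{L_{h'}\ge L_h\text{ for some $\tau$-rival $h'$ of $h$}\},\qquad
J=\max_h\min\Bigl\{\frac{L_h}{n},v_h\Bigr\},
\]
where $v_h$ is $1/n'$ times the sum of $L_{h'}$ over the $\tau$-rivals of $h$. Then $U_\tau$ is the average of $U$ over the blocks, and $J_\tau$ is at most the average of $J$.

For the rest of this step, condition on the codewords $\bx_{\cS}$ of the block. Since codeword symbols are independent, the moments for $h\in\cH_{\bg}$ and $h'\in\cH_{\bg'}$ in the block are
\begin{equation}\label{Product}
\mu_t:=\E[L_h^t]=\prod_{j=1}^NF_t(\bg|\bx_{\cS,j},y_j),\qquad
\mu'_t:=\E[L_{h'}^t]=\prod_{j=1}^NF_t(\bg'|\bx_{\cS,j},y_j).
\end{equation}
Moreover, $L_h$ is independent of the family of likelihoods of its rivals, because no rival shares a codeword with $h$ for any user in $\cD\setminus\cS$.

Let $0<\rho\le1$ and $0<s\le1$. Given $L_h>0$, the union bound and Markov's inequality show that some rival has $L_{h'}\ge L_h$ with probability at most
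\[
\min\bigl\{1,\;n'\mu'_{s/\rho}L_h^{-s/\rho}\bigr\}\le(n'\mu'_{s/\rho})^{\rho}L_h^{-s}.
\]
Multiplying by $L_h$ and averaging gives
\begin{equation}\label{UBound}
\E[U]\le(n')^{\rho}\,\mu_{1-s}\,(\mu'_{s/\rho})^{\rho}.
\end{equation}

Now let $\rho,s>0$ with $\rho+s\le1$, and put $\lambda=s/(s+\rho)$. Every $v_h$ is at most the average of $L_{h'}$ over the whole block of $\cH_{\bg'}$. Thus $\E[v_h]\le\mu'_1$, and also
\begin{equation}\label{First}
\E[J]\le\mu'_1 .
\end{equation}
Alternatively, bound the maximum by a sum and use $\min\{a,b\}\le a^{\lambda}b^{1-\lambda}$. The independence of $L_h$ and $v_h$, followed by Jensen's inequality, gives
\begin{equation}\label{Second}
\E[J]\le\sum_h\E\bigl[(L_h/n)^{\lambda}\bigr]\,\E\bigl[v_h^{1-\lambda}\bigr]\le n^{1-\lambda}\,\mu_\lambda\,(\mu'_1)^{1-\lambda}.
\end{equation}
Take the geometric mean of (\ref{First}) and (\ref{Second}) with weights $1-s-\rho$ and $s+\rho$. Since $(1-\lambda)(s+\rho)=\rho$,
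\begin{equation}\label{JBound}
\E[J]\le n^{\rho}\,(\mu_{s/(s+\rho)})^{s+\rho}\,(\mu'_1)^{1-s}.
\end{equation}
This includes the case $\cS=\cD$, in which $n=n'=1$.

\medskip
\noindent{\bf Step III:} Summing over the channel outputs

Average (\ref{UBound}) and (\ref{JBound}) over $\bx_{\cS}$, whose law is the same i.i.d.\ law for every block, and sum over $\by$. By (\ref{Product}), the sums factor over the $N$ positions:
\begin{align*}
\sum_{\by}\E[U_\tau]&\le(n')^{\rho}\Bigl[\sum_{Y,\bX_{\cS}}P_{\bg}(\bX_{\cS})\,F_{1-s}(\bg)\,F_{s/\rho}(\bg')^{\rho}\Bigr]^N,\\
\sum_{\by}\E[J_\tau]&\le n^{\rho}\Bigl[\sum_{Y,\bX_{\cS}}P_{\bg}(\bX_{\cS})\,F_{s/(s+\rho)}(\bg)^{s+\rho}\,F_1(\bg')^{1-s}\Bigr]^N .
\end{align*}
We have $n\le e^{Nr_{\cD\setminus\cS}(\bg)}$ and $n'\le e^{Nr_{\cD\setminus\cS}(\bg')}$. The left sides do not involve $\rho$ or $s$, so these can be optimized separately for each triple. This gives the bounds $e^{-NE_{m\cD}(\tau)}$ and $e^{-NE_{i\cD}(\tau)}$, respectively. Together with (\ref{Risk})--(\ref{Split}), they prove (\ref{MainBound}).
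\end{IEEEproof}

\end{document}
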